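\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\epsilon}
\newcommand{\Vol}{\mathrm{Vol}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{qu}[thm]{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the improved Gilbert--Varshamov bounds for hopping cyclic codes and optical orthogonal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hopping cyclic code (HCC) of length $n$ is a union of orbits of size $n$ under the cyclic shift, and an optical orthogonal code (OOC) is a binary HCC of constant weight. Zhang, Shangguan, and Ge proved that, for large $n$ and suitable distances linear in $n$, codes of both kinds can exceed the Gilbert--Varshamov bound by a factor of order $n$.

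We give one short proof of both results. It applies to all sufficiently large $n$ when the relative distance is bounded away from $0$ and stays a fixed amount below $1-1/q$ (for $q$-ary HCCs) or $2p(1-p)$ (for OOCs of weight $pn$). The only result quoted without proof is Hoeffding's inequality for independent $0/1$ variables. No estimate on the intersection of two given balls is needed, and the required bound on independent sets is proved in a few lines. The constant obtained is explicit and does not depend on $q$ or $p$.
\end{abstract}

\section{Introduction}

How large can a code of given length and minimum distance be? The greedy algorithm answers this from below with the Gilbert--Varshamov (GV) bound. For several families of codes it is known that one can do better by a factor proportional to the length. The purpose of this paper is to show that for non-linear cyclic codes, with or without a weight constraint, this gain has a short and elementary proof.

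We first fix the notation. Write $[q]=\{0,1,\ldots,q-1\}$, and let $d(\vx,\vy)$ be the Hamming distance between words $\vx,\vy\in[q]^n$. An \emph{$(n,M,d)_q$-code} is a set of $M$ words of $[q]^n$ at pairwise distance at least $d$. The $k$-th \emph{cyclic shift} of $\vx$ is $\pi_k(\vx)=(x_{k+1},\ldots,x_{k+n})$, with indices read modulo $n$. A code is \emph{cyclic} if it is closed under shifts; linearity is not required. A ball of radius $t$ in $[q]^n$, and a ball of radius $t$ among the binary words of weight $w$, have respective sizes
\[
\Vol_q(n,t)=\sum_{i=0}^{t}\binom ni(q-1)^i,
\qquad
\Vol(n,t;w)=\sum_{i=0}^{\lfloor t/2\rfloor}\binom wi\binom{n-w}{i}.
\]

\subsection{Earlier GV-type bounds}

In the asymptotic results below, $n$ tends to infinity, while $d/n$ and $w/n$ stay in suitable fixed ranges.

\paragraph{Unrestricted codes}
Gilbert \cite{Gil} and Varshamov \cite{Var} obtained $(n,M,d)_q$-codes with $M\ge q^n/\Vol_q(n,d-1)$. A further factor of order $n$ was gained by Jiang and Vardy \cite{JV} for $q=2$, and by Vu and Wu \cite{VW} for all $q$. Recently Yuan and Zhu \cite{YZ2} and Saglam \cite{Sag} achieved the same gain for $q$-ary and binary linear codes, respectively. Their arguments pass to a hyperplane of a random linear code, and do not produce cyclic or constant weight codes.

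\paragraph{Codes of constant weight}
Here the greedy bound is $\binom nw/\Vol(n,d-1;w)$, due to Levenshtein \cite{Lev}. Kim, Liu, and Tran \cite{KLT} gained a factor of order $n$ over it, and also simplified the proof of Vu and Wu. Their main tool is the exponential decay of the intersection volume of two balls, which they derive from concentration inequalities on slices.

\paragraph{Cyclic codes}
Haviv, Langberg, Schwartz, and Yaakobi \cite{HLSY} showed that binary non-linear cyclic codes reach the GV bound asymptotically, and Niu, Xing, and Yuan \cite{NXY} treated all alphabets. Greedy bounds for cyclic codes of constant weight go back to Chung, Salehi, and Wei \cite{CSW} and to Yang and Fuja \cite{YF}. Zhang, Shangguan, and Ge \cite{ZSG} then exceeded both the GV bound and Levenshtein's bound by a factor of order $n$ with cyclic codes. These are the two theorems that we reprove.

\section{Main results}

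\subsection{Hopping cyclic codes}

An \emph{$(n,M,d)_q$-HCC} is a cyclic $(n,M,d)_q$-code in which each codeword has $n$ different shifts. The following is \cite[Theorem II.1]{ZSG} with an explicit constant.

\begin{thm}\label{thm:hcc}
Let $\tau,\ee\in(0,1)$ and let $n\ge n_0(\tau,\ee)$. For all integers $q\ge2$ and $d$ with $\tau\le d/n\le 1-1/q-\ee$, there is an $(n,M,d)_q$-HCC with
\[
M\ge\frac{\tau^2\ee^2}{3}\cdot\frac{nq^n}{\Vol_q(n,d-1)}.
\]
\end{thm}

\subsection{Optical orthogonal codes}

An \emph{$(n,M,d;w)$-OOC} is an $(n,M,d)_2$-HCC all of whose codewords have weight $w$.

\begin{thm}\label{thm:ooc}
Let $\tau,\ee\in(0,1)$ and let $n\ge n_0(\tau,\ee)$. For all $p\in(0,1)$ with $pn\in\mathbb Z$ and all integers $d$ with $\tau\le d/n\le 2(1-\ee)p(1-p)$, there is an $(n,M,d;pn)$-OOC with
\[
M\ge\frac{\tau^2\ee^2}{3}\cdot\frac{n\binom{n}{pn}}{\Vol(n,d-1;pn)}.
\]
\end{thm}

This contains \cite[Theorem II.2]{ZSG}, which assumes $d/n\le(1-\ee)p(1-p)$. Our range is that of the non-cyclic result in \cite{KLT}, where distances are counted in units of two. The requirement that $n$ be large is not written in the statements of \cite{ZSG}, but the proofs there use it. Remark~\ref{rem:small} shows that Theorem~\ref{thm:hcc} fails without it, whatever the constant.

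\subsection{Outline of the proof and comparison with earlier work}

We keep the plan of \cite{ZSG}. It combines the removal of words that are close to their own shifts \cite{HLSY,NXY} with the sparse graph method of \cite{JV}.
\begin{enumerate}
\item[1.] Show that almost every word is far from all its nontrivial shifts.
\item[2.] Join two such words when one is close to a shift of the other, and show that neighborhoods span few edges.
\item[3.] Find a large independent set, and take all shifts of its elements.
\end{enumerate}
The simplification lies in how the steps are carried out; see Table~\ref{tab}.

The main change is in Step 2. In \cite{ZSG} a neighborhood is cut into an inner part and an outer shell, and these are handled by two different estimates imported from \cite{KLT}, once for each kind of code. We instead take two independent noisy copies $Y,Z$ of a fixed word. For every shift $k$, the distance $d(Y,\pi_k(Z))$ is a sum of \emph{independent} indicators, and its mean is smallest when $k=0$. One application of Hoeffding's inequality therefore deals with all shifts and both kinds of codes. Trading a ball for independent noise at polynomial cost is a standard device from the method of types \cite{CK}. Related estimates in $\mathbb F_q^n$, without shifts, appear in the work of Yuan and Zhu \cite[Lemma 3.3]{YZ1}, \cite{YZ3}; the latter paper also applies Hoeffding's inequality to independent noise.

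For Step 3, \cite{ZSG} quotes a coloring theorem for locally sparse graphs \cite{PH}. We prove what is needed as Lemma~\ref{lem:graph}. Up to the constant, its statement goes back to Ajtai, Koml\'os, and Szemer\'edi \cite{AKS} and Shearer \cite{Sh83}. Our proof shortens the hard-core model argument of Davies, de Joannis de Verclos, Kang, and Pirot \cite{DJKP}, which builds on \cite{Sh95,Alon,DJPR}; see \cite{JJP} for the analogue for sphere packings. The conditioning and the final double count are taken from that line of work. A union bound replaces the analysis of the model inside a neighborhood, and no optimization remains to be done.

In Step 1 we split a sum into three sums of independent variables, a familiar trick \cite{Hoe,Jan}.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\caption{Ingredients of the two proofs}\label{tab}
\centering
\begin{tabular}{|c|l|l|}
\hline
 & In \cite{ZSG} & Here\\ \hline
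Step 1 & McDiarmid's inequality, Stirling's formula & Hoeffding's inequality\\ \hline
Step 2 & growth and intersection estimates for balls, from \cite{KLT} & one expectation and Hoeffding's inequality\\ \hline
Step 3 & coloring theorem, from \cite{PH} & direct proof (Lemma~\ref{lem:graph})\\ \hline
HCCs and OOCs & two parallel arguments & one argument\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:appl} records two consequences. The proof occupies Sections~\ref{sec:lem} and~\ref{sec:proof}, and Section~\ref{sec:con} contains closing remarks.

\section{Applications}\label{sec:appl}

The two applications found in \cite{ZSG} inherit the explicit constant. A set $F\subseteq[q]^n$ is a set of \emph{frequency hopping sequences} with correlation at most $h$ if, for $\vx,\vy\in F$ and $0\le k<n$, the words $\vx$ and $\pi_k(\vy)$ agree in at most $h$ places unless $\vx=\vy$ and $k=0$. It is \emph{$\kappa$-weakly mutually uncorrelated} if no prefix of length $\ell$ of a word of $F$, with $\kappa\le\ell<n$, is a suffix of a word of $F$.

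\begin{prop}
Let $\tau,\ee\in(0,1)$ and $n\ge n_0(\tau,\ee)$, and let $q\ge2$ and $h$ be integers with $1/q+\ee\le h/n\le1-\tau$. There is a set $F\subseteq[q]^n$ of frequency hopping sequences with correlation at most $h$ and
\[
|F|\ge\frac{\tau^2\ee^2}{3}\cdot\frac{q^n}{\Vol_q(n,n-h-1)}.
\]
It is also an $(h+1)$-weakly mutually uncorrelated $(n,|F|,n-h)_q$-code.
\end{prop}

\begin{proof}
Apply Theorem~\ref{thm:hcc} with $d=n-h$ and keep one word from each orbit. If a prefix of $\vx$ of length $\ell$, with $h<\ell<n$, were a suffix of $\vy$, then $\vx$ and $\pi_{n-\ell}(\vy)$ would agree in more than $h$ places.
\end{proof}

\section{Some useful lemmas}\label{sec:lem}

\subsection{Independent sets in locally sparse graphs}

For a vertex $v$ of a graph, $N[v]$ denotes the set consisting of $v$ and its neighbors.

\begin{lem}\label{lem:graph}
Let $D,K>0$, and let $G$ be a graph on $m$ vertices in which every vertex $v$ satisfies
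\[
|N[v]|\le D\qquad\text{and}\qquad\sum_{u\in N[v]}|N[u]\cap N[v]|\le \frac{D^2}{K}.
\]
Then $G$ has an independent set of size at least $\frac{m}{4D}\ln K$.
\end{lem}

\begin{proof}
Put $\lambda=\sqrt K/D$. Choose an independent set $I$ at random with probability proportional to $\lambda^{|I|}$, and let $\rho_u=\Pr[u\in I]$. Deleting $u$ is a bijection from the independent sets containing $u$ to those avoiding $N[u]$, so
\begin{equation}\label{eq:rho}
\rho_u=\lambda\Pr[I\cap N[u]=\emptyset]\le\lambda .
\end{equation}

Fix $v$, and let $U$ be the set of vertices of $N[v]$ that have no neighbor in $I\setminus N[v]$. Given $I\setminus N[v]$, the set $I\cap N[v]$ ranges over the independent subsets $S$ of $U$, with weights $\lambda^{|S|}$. The total weight is at most $(1+\lambda)^{|U|}\le e^{\lambda|U|}$, and the empty set has weight $1$. Hence \eqref{eq:rho} and the inequality $e^t\ge1+t$ give
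\begin{equation}\label{eq:lower}
D\rho_v\ge\E\Big[\sqrt K\,e^{-\lambda|U|}\Big]\ge1+\tfrac12\ln K-\lambda\,\E|U| .
\end{equation}
If $u\in U$, then either $I$ avoids $N[u]$, or $I$ contains a vertex of $N[u]\cap N[v]$. So \eqref{eq:rho} and the union bound give
\begin{equation}\label{eq:upper}
\lambda\,\E|U|\le\sum_{u\in N[v]}\Big(\rho_u+\lambda^2|N[u]\cap N[v]|\Big)\le1+\sum_{u\in N[v]}\rho_u .
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, $D\rho_v+\sum_{u\in N[v]}\rho_u\ge\frac12\ln K$. Each $u$ lies in at most $D$ of the sets $N[v]$, so summing over $v$ yields $2D\,\E|I|\ge\frac m2\ln K$.
\end{proof}

\subsection{Sums of independent indicators}

\begin{lem}\label{lem:prob}
Let $S$ be a sum of at most $n$ independent $\{0,1\}$-valued random variables.
\begin{itemize}
\item[{\rm(i)}] {\rm(Hoeffding \cite{Hoe})} For every $t>0$, $\Pr[S\le\E S-tn]\le e^{-2t^2n}$.
\item[{\rm(ii)}] If $S$ is binomial and $\E S$ is an integer, then $\Pr[S=\E S]\ge1/(n+1)$.
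\end{itemize}
\end{lem}

\begin{proof}[Proof of {\rm(ii)}]
Let there be $m$ trials with success probability $a$; we may assume $0<a<1$. The ratio $\Pr[S=i]/\Pr[S=i-1]=\frac{(m-i+1)a}{i(1-a)}$ is at least $1$ exactly when $i\le ma+a$. Thus $ma$ is the most likely of at most $n+1$ values.
\end{proof}

\subsection{Balls and independent noise}\label{subsec:noise}

From now on we treat two settings together. Each consists of a set $\X$ of words, a distribution $\mu$ on letters, a number $\theta$, and a radius $r$.
\begin{itemize}
\item[(H)] $\X=[q]^n$, $\mu$ is uniform on $[q]$, $\theta=1-1/q$, and $r=d-1$.
\item[(O)] $\X$ is the set of binary words of length $n$ and weight $pn$, $\mu(1)=p$, $\mu(0)=1-p$, $\theta=2p(1-p)$, and $r=2\lfloor(d-1)/2\rfloor$.
\end{itemize}
Distances in (O) are even, so in both settings two words of $\X$ are at distance at least $d$ if and only if their distance exceeds $r$. The ball $B(\vx)=\{\vy\in\X:d(\vx,\vy)\le r\}$ has the same size $V$ for all $\vx\in\X$, namely $\Vol_q(n,d-1)$ in (H) and $\Vol(n,d-1;pn)$ in (O). If $a,b$ are independent letters with law $\mu$, then in both settings
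\begin{equation}\label{eq:theta}
\Pr[a\ne b]=\theta
\qquad\text{and}\qquad
\sum_{j=1}^n\Pr[a\ne x_j]=\theta n\quad\text{for all }\vx\in\X .
\end{equation}
We assume that $0<r<\theta n$, and put
\[
s=\frac{r}{\theta n}\in(0,1),\qquad \gamma=\theta s(1-s).
\]
A \emph{noisy copy} of $\vx$ is obtained by treating the letters of $\vx$ independently: each is kept with probability $1-s$, and is otherwise redrawn from $\mu$. In (O) the result need not lie in $\X$.

\begin{lem}\label{lem:noise}
If $Y$ is a noisy copy of $\vx\in\X$, then $\Pr[Y=\vy]\ge\frac{1}{(n+1)^2V}$ for every $\vy\in B(\vx)$.
\end{lem}

\begin{proof}
For $\vy\in\X$ at distance $h$ from $\vx$ we have
\[
\Pr[Y=\vy]=\prod_{j=1}^n s\mu(y_j)\cdot\prod_{j:\,y_j=x_j}\Big(1+\frac{1-s}{s\mu(x_j)}\Big).
\]
The first product is constant on $\X$. In (H) the second has $n-h$ equal factors. In (O) it has $pn-h/2$ factors with $x_j=1$ and $(1-p)n-h/2$ factors with $x_j=0$. So $\Pr[Y=\vy]$ is a decreasing function of $h$ alone. At most $V$ words of $\X$ have $h=r$, and therefore every $\vy\in B(\vx)$ satisfies
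\[
V\cdot\Pr[Y=\vy]\ge\Pr[Y\in\X\text{ and }d(\vx,Y)=r].
\]
In (H), $d(\vx,Y)$ is binomial with mean $s\theta n=r$. In (O), the number of ones that become zeros and the number of zeros that become ones are independent binomials, each with mean $sp(1-p)n=r/2\in\mathbb Z$. In both settings Lemma~\ref{lem:prob}(ii) bounds the right-hand side from below by $(n+1)^{-2}$.
\end{proof}

\section{Proof of Theorems \ref{thm:hcc} and \ref{thm:ooc}}\label{sec:proof}

We keep the notation and assumptions of Section~\ref{subsec:noise}. The codewords will be taken from
\[
A=\{\vx\in\X: d(\vx,\pi_k(\vx))>r\text{ for all }1\le k\le n-1\}.
\]

\begin{lem}\label{lem:A}
$|A|\ge\big(1-3n^2e^{-2\gamma^2n/9}\big)|\X|$.
\end{lem}

\begin{proof}
Let $W$ have $n$ independent letters with law $\mu$, and fix $1\le k\le n-1$. Each of the $n$ pairs of positions $(j,j+k)$ shares a position with at most two others, so the pairs can be sorted greedily into three classes of pairwise disjoint pairs. This writes $d(W,\pi_k(W))=S_1+S_2+S_3$, where each $S_i$ is a sum of at most $n$ independent indicators. By \eqref{eq:theta} the total has mean $\theta n\ge r+\gamma n$. If the total is at most $r$, then some $S_i$ is at most $\E S_i-\gamma n/3$. By Lemma~\ref{lem:prob}(i) this has probability at most $3e^{-2\gamma^2n/9}$.

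Now sum over the $n-1$ values of $k$ and condition on $W\in\X$. This event has probability at least $1/(n+1)$ by Lemma~\ref{lem:prob}(ii), and given it, $W$ is uniform on $\X$.
\end{proof}

For $\vx,\vy\in\X$, write $\vx\sim\vy$ if $d(\vx,\pi_k(\vy))\le r$ for some $0\le k<n$. This relation is reflexive and symmetric, and it is unaffected by shifting either word.

\begin{lem}\label{lem:G}
Let $G$ be the graph on $A$ in which distinct words $\vx,\vy$ are adjacent when $\vx\sim\vy$. Put $D=nV$ and $K=e^{2\gamma^2n}/(n+1)^5$. Then:
\begin{itemize}
\item[{\rm(i)}] the shifts of the words of an independent set $I$ form an HCC in $\X$ with $n|I|$ codewords and minimum distance at least $d$;
\item[{\rm(ii)}] $|N[\vx]|\le D$ for every $\vx\in A$;
\item[{\rm(iii)}] $\sum_{\vy\in N[\vx]}|N[\vy]\cap N[\vx]|\le D^2/K$ for every $\vx\in A$.
\end{itemize}
\end{lem}

\begin{proof}
Two shifts of one word of $I$ by different amounts are at distance greater than $r$, because $I\subseteq A$. Shifts of different words of $I$ are at distance greater than $r$, because $I$ is independent. This gives (i). Every word of $N[\vx]$ is a shift of a word of $B(\vx)$, which gives (ii). For (iii) we use the following estimate.

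\begin{claim}\label{claim}
For every $\vx\in\X$ and $0\le k<n$, at most $(n+1)^4V^2e^{-2\gamma^2n}$ pairs $(\vy,\vz)\in B(\vx)^2$ satisfy $d(\vy,\pi_k(\vz))\le r$.
\end{claim}

The sum in (iii) counts the pairs $(\vy',\vz')\in N[\vx]^2$ with $\vy'\sim\vz'$. Each such pair equals $(\pi_i(\vy),\pi_j(\vz))$ for some $i,j$ and some $\vy,\vz\in B(\vx)$, and then $d(\vy,\pi_k(\vz))\le r$ for some $k$. There are $n^3$ triples $(i,j,k)$, so the sum is at most $n^3(n+1)^4V^2e^{-2\gamma^2n}\le D^2/K$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim}]
Let $Y$ and $Z$ be independent noisy copies of $\vx$. Their $2n$ letters are independent, so $d(Y,\pi_k(Z))$ is the sum of the $n$ independent indicators of the events $Y_j\ne Z_{j+k}$. We distinguish whether neither, one, or both of these two letters were redrawn, and obtain from \eqref{eq:theta} that
\[
\E\,d(Y,\pi_k(Z))=(1-s)^2d(\vx,\pi_k(\vx))+2s(1-s)\theta n+s^2\theta n\ \ge\ (2s-s^2)\theta n=r+\gamma n .
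\]
Lemma~\ref{lem:prob}(i) gives $\Pr[d(Y,\pi_k(Z))\le r]\le e^{-2\gamma^2n}$. By Lemma~\ref{lem:noise}, each pair counted in the claim contributes at least $(n+1)^{-4}V^{-2}$ to this probability.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hcc} and~\ref{thm:ooc}]
Use (H) for the first theorem and (O) for the second. In both cases the hypotheses give $\tau n-2\le r\le(1-\ee)\theta n$. Hence for $n>2/\tau$ we have $0<r<\theta n$ and
\[
\gamma=\frac rn(1-s)\ge\Big(\tau-\frac2n\Big)\ee .
\]
Lemmas~\ref{lem:graph} and~\ref{lem:G} provide an HCC in $\X$ with minimum distance at least $d$ and size
\[
M\ge n\cdot\frac{|A|}{4nV}\ln K=\frac{|A|}{4V}\big(2\gamma^2n-5\ln(n+1)\big).
\]
By Lemma~\ref{lem:A} it follows that
\[
M\ge\Big(\frac{\tau^2\ee^2}{2}-o(1)\Big)\frac{n|\X|}{V},
\]
where the $o(1)$ term tends to zero as $n\to\infty$ at a rate that depends only on $\tau$ and $\ee$. For $n\ge n_0(\tau,\ee)$ the bracket is at least $\tau^2\ee^2/3$.
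\end{proof}

\begin{rem}\label{rem:small}
Theorem~\ref{thm:hcc} needs a lower bound on $n$: although $19/39<1/2$, there is no nonempty $(39,M,19)_2$-HCC. Suppose that $\vx$ is a codeword, of weight $w$. The $38$ distances $d(\vx,\pi_k(\vx))$ with $k\ne0$ are even, hence at least $20$, and their sum is $2w(39-w)\le38\cdot20$. So all of them equal $20$. For a primitive cube root of unity $\omega$ this gives
\[
\Big|\sum_{j}x_j\omega^j\Big|^2=\sum_{k=0}^{38}\Big(w-\tfrac12d(\vx,\pi_k(\vx))\Big)\omega^k=10 .
\]
But the left-hand side has the form $a^2-ab+b^2$ with $a,b\in\mathbb Z$, so it is odd or divisible by $4$.

Nonexistence is the only obstacle at small lengths. For fixed $q,\tau,\ee$ there are finitely many cases with $n<n_0$. So with a smaller constant, now allowed to depend on $q$ as in \cite{ZSG}, both theorems hold at every length for which a nonempty code of the required kind exists.
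\end{rem}

\section{Conclusions}\label{sec:con}

We have derived the bounds of \cite{ZSG} for long HCCs and OOCs from Hoeffding's inequality and elementary counting. Since an HCC is in particular a code, the argument also reproves the factor-$n$ lower bounds of \cite{JV,VW,KLT} for $q$-ary and constant weight codes, in the ranges of Theorems~\ref{thm:hcc} and~\ref{thm:ooc}. We end with two questions.

\begin{qu}
The hypothesis of Lemma~\ref{lem:graph} forces $K\le D^2$, so for fixed $q$ this method gains at most a factor $O(n)$. Can binary HCCs or OOCs in the ranges above exceed the GV bound by a factor that grows faster than $n$?
\end{qu}

\begin{qu}
The linear codes of \cite{YZ2,Sag} can be described with polynomially many bits. Are there HCCs of the size given by Theorem~\ref{thm:hcc}, up to a constant factor, that have encoding circuits of polynomial size?
\end{qu}

\end{document}
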